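\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{fullpage,amssymb,amsmath,url}

\def\inner#1#2{\langle #1,#2\rangle}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\tJ{\mathrm{tJ}}
\def\cl{\mathrm{cl}\,}
\def\intr{\mathrm{int}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{open}{Open problem}
\newenvironment{pf}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\square$\end{trivlist}}

\title{Skew Jensen centroids: Uniqueness, Robustness and Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A skew Jensen centroid minimizes a weighted sum of Jensen divergences of a strictly convex differentiable generator $F$, each data point carrying its own skew in $(0,1)$.
Nielsen and Nock asked whether such centroids are unique.
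We first consider generators with compact Jensen balls on an arbitrary open convex domain.
We prove that every weighted pair of points has a unique centroid, for all skews, if and only if $F$ is, up to affine changes, a quadratic form plus log-determinant barriers of symmetric cones.
All finite sets then have unique centroids.
Thus uniqueness alone produces the smoothness of $F$, the conic shape of its domain and a Jordan algebra structure.
For self-concordant generators, it is enough to test the finite sets whose points share a common skew, provided that every value of that skew is tested.
We then show that a generator defined on the whole space has unique centroids, with no tie at infinity, if and only if its conjugate Bregman divergence is jointly convex.
Finally, total Jensen centroids need not be unique, and they have bounded influence for every generator in dimension one, but not in dimension two.
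\end{abstract}

\section{Introduction: Which convex functions define a Jensen mean?}

Center-based clustering summarizes a cluster by the point of least average divergence to its members.
For a Bregman divergence this point is unique, whatever the generator.
For a Jensen divergence the loss is a difference of convex functions, and uniqueness depends on the generator.
Nielsen and Nock~\cite{NN} closed their work on total Jensen divergences with two questions.
The first is whether skew Jensen centroids, ordinary or total, are unique; they singled out multivariate non-separable generators as the hard case.
The second is whether total Jensen centroids are always robust to outliers.
Both answers are negative in general.
Our main purpose is to determine the generators for which ordinary skew Jensen centroids {\em are} unique.

\subsection{Skew Jensen divergences and their centroids}

Throughout, $\X\subseteq\R^d$ is a nonempty open convex set, and a {\em generator} is a strictly convex differentiable function $F:\X\to\R$.
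For $\alpha\in(0,1)$, its skew Jensen divergence and its Bregman divergence are
\begin{eqnarray*}
J_\alpha(p:x)&=&\alpha F(p)+(1-\alpha)F(x)-F(\alpha p+(1-\alpha)x),\\
B(p:x)&=&F(p)-F(x)-\inner{\nabla F(x)}{p-x}.
\end{eqnarray*}
We omit the customary factor $\frac{1}{\alpha(1-\alpha)}$, which can be absorbed in the weights.
With $m=\alpha p+(1-\alpha)x$, we have
\begin{equation}\label{eq:JB}
J_\alpha(p:x)=\alpha B(p:m)+(1-\alpha)B(x:m)=\alpha B(p:x)-B(m:x).
\end{equation}
Since $J_\alpha$ is concave in $\alpha$ and vanishes at $0$ and $1$, we also have
\begin{equation}\label{eq:skews}
J_{\alpha'}\geq\min\left(\frac{\alpha'}{\alpha},\frac{1-\alpha'}{1-\alpha}\right)J_\alpha .
\end{equation}

Following Nielsen and Boltz~\cite{NB}, a {\em dataset} is a finite list of points $p_i\in\X$ with weights $\omega_i>0$ and skews $\alpha_i\in(0,1)$.
Its {\em centroids} are the minimizers of the loss
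$$
L(x)=\sum_i\omega_iJ_{\alpha_i}(p_i:x).
$$
The dataset has a {\em common skew} if all the $\alpha_i$ are equal, as in~\cite{NN}.
It has a {\em unique centroid} if all minimizing sequences of $L$ converge to the same point of $\X$.
A one-point dataset has a unique centroid, because $J_\alpha(p:\cdot)$ increases along the rays from $p$.

We say that $F$ has {\em compact balls} if all the sets $\{x\in\X : J_\alpha(p:x)\leq r\}$ are compact.
By Eq.~\ref{eq:skews}, this does not depend on $\alpha$.
For such a generator, having a unique centroid just means that $L$ has exactly one minimizer.
For other generators, our definition also excludes a tie at the boundary or at infinity.

A large class with compact balls is that of the {\em self-concordant} generators~\cite{NesNem} (see Lemma~\ref{lem:balls}).
These are the $C^3$ generators that tend to $+\infty$ at $\partial\X$ and satisfy $|D^3F[h,h,h]|\leq 2\kappa\,(D^2F[h,h])^{3/2}$ for some $\kappa>0$.

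\subsection{Uniqueness: Prior work}

Nielsen and Boltz~\cite{NB} compute Jensen centroids by a concave-convex iteration.
They also identify them with Bhattacharyya centroids when $F$ is the log-normalizer of an exponential family.
Theorem~1 of the 2012 revision of their paper asserts that skew Jensen centroids are unique, while~\cite{NN} lists the question as open.
The assertion fails already for $F=\cosh$.
With the points $\pm3$, equal weights and skew $\frac12$, the loss is even and coercive, and $L''(0)$ has the sign of $1-\frac12\cosh\frac32<0$.

On the positive side, uniqueness is known for $F=-\log\det$ on positive definite matrices, by Chebbi and Moakher~\cite{CM} and Sra~\cite{Sra}.
The population minimizers of conformal Bregman divergences, and their robustness, are studied in~\cite{NNA}.

\subsection{Symmetric cones and main results}

An open convex cone $\Omega$ is {\em symmetric} if it is self-dual for some inner product and its linear automorphisms act transitively on it.
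By the Koecher--Vinberg theorem, $\Omega$ is then the interior of the cone of squares of a Euclidean Jordan algebra, which provides a determinant~\cite{FK}.
The irreducible symmetric cones are the Lorentz cones, the positive definite matrices over the reals, the complex numbers or the quaternions, and one exceptional cone of dimension $27$.

We call $F$ {\em canonical} if, in suitable affine coordinates, $\X=\R^{d_0}\times\Omega_1\times\cdots\times\Omega_r$ with symmetric cones $\Omega_j$, and
\begin{equation}\label{eq:canonical}
F(z,x_1,\ldots,x_r)=\frac12\|z\|^2-\sum_{j=1}^rc_j\log\det x_j+\text{affine function},\qquad c_j>0.
\end{equation}
We allow $d_0=0$ or $r=0$.
The squared Mahalanobis, Burg and matrix LogDet generators are canonical.

\begin{theorem}\label{thm:main}
For a generator $F$ with compact balls, the following are equivalent:
\begin{enumerate}
\item[(i)] every dataset of two points has a unique centroid;
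\item[(ii)] every dataset has a unique centroid;
\item[(iii)] $F$ is canonical.
\end{enumerate}
If $F$ is self-concordant, they are also equivalent to:
\begin{enumerate}
\item[(iv)] for every $\alpha\in(0,1)$, every dataset with common skew $\alpha$ has a unique centroid.
\end{enumerate}
\end{theorem}

The closest results we know of characterize symmetric cones among cones.
They are the cones with a self-scaled barrier~\cite{NT}, and these barriers are weighted log-determinants~\cite{HG,HL}.
They are also the cones with a gauge-reversing map~\cite{Walsh}.
These results start from a cone and a homogeneous function or map on it.
Conditions (i) and (ii) involve no cone, no homogeneity and no second derivative, so all of these must be derived.
The end of our argument, where the Hessians map a cone onto its dual, follows the theory of self-scaled barriers.

Without compact balls there are other solutions, and we describe them when the domain is the whole space.
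Let $F^*$ be the Legendre conjugate, $\X^*=\nabla F(\X)$, and $B^*$ the Bregman divergence of $F^*$.

\begin{theorem}\label{thm:full}
For a generator $F$ on $\X=\R^d$, conditions (ii) and (iv) are each equivalent to the joint convexity of $B^*$ on $\X^*\times\X^*$.
\end{theorem}

\subsection{Outline of the paper}

Section~\ref{sec:comparison} turns uniqueness into a comparison of the Hessians at two arbitrary points, and proves Theorem~\ref{thm:full}.
Section~\ref{sec:classification} proves Theorem~\ref{thm:main}.
Section~\ref{sec:robust} treats robustness, exponential families and total Jensen centroids.
Section~\ref{sec:concl} lists the cases that remain open.
The analytic lemmas are proved in the two appendices.

\section{Unique centroids: A comparison principle\label{sec:comparison}}

A generator is {\em Legendre} if $\|\nabla F\|\to\infty$ at every point of $\partial\X$; this is automatic when $\X=\R^d$.
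In that case $\X^*$ is open and convex, $F^*$ is a Legendre generator on $\X^*$, and $\nabla F^*$ is the inverse homeomorphism of $\nabla F$~\cite[Theorem 26.5]{Rock}.

\begin{lemma}\label{lem:balls}
If $F$ has compact balls, then $F$ is Legendre, $F\to+\infty$ at $\partial\X$, and $F^*\to+\infty$ at $\partial\X^*$.
A self-concordant generator has compact balls.
\end{lemma}

In the next two lemmas the number of points is fixed, and all weights except the last are allowed to vanish.

\begin{lemma}\label{lem:continuity}
On the set of datasets with a unique centroid, the centroid depends continuously on the points, weights and skews.
\end{lemma}

Appendix~\ref{app:basic} contains the proofs of Lemmas~\ref{lem:balls} and~\ref{lem:continuity}.

\subsection{From stationary points to centroids}

Uniqueness of the global minimizer does not by itself exclude other stationary points.
It does so when it holds for a whole family of datasets.
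The argument is similar in spirit to the proof that Chebyshev sets are suns~\cite{Vlasov}.

\begin{lemma}\label{lem:continuation}
Let $(D_t)_{t\in[0,1]}$ be a continuous path of datasets.
Assume that each $D_t$ has a unique centroid when its last point is replaced by any $q\in\X$.
If $x$ is a stationary point of the loss of every $D_t$ and is the centroid of $D_0$, then $x$ is the centroid of $D_1$.
\end{lemma}

\begin{pf}
Extend the path to $t\in\R$ by constants.
Let $q_t$ be the last point of $D_t$, and let $\bar x(q,t)$ be the centroid after replacing $q_t$ by $q$.
The gradient of $J_\alpha(q:\cdot)$ at $y$ is $(1-\alpha)\big(\nabla F(y)-\nabla F(\alpha q+(1-\alpha)y)\big)$, which is injective in $q$.
Hence, given $y$ and $t$, at most one $q$ makes $y$ stationary.

The map $(q,t)\mapsto(\bar x(q,t),t)$ is therefore continuous and injective on $\X\times\R$.
By invariance of domain, its image is open.
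The point $(x,t)$ lies in this image if and only if $\bar x(q_t,t)=x$.
So the set of such $t$ is both open and closed, and it contains $0$.
\end{pf}

For $\lambda\in(0,1)$, let $\X_\lambda(x)=\lambda x+(1-\lambda)\X$.
A compact subset of $\X$ lies in $\X_\lambda(x)$ for all small $\lambda$.
Given $m_i\in\X_{\lambda_i}(x)$ and $w_i\geq0$ with sum $1$, consider the dataset
\begin{equation}\label{eq:data}
p_i=\frac{m_i-\lambda_ix}{1-\lambda_i},\qquad \omega_i=\frac{w_i}{\lambda_i},\qquad\alpha_i=1-\lambda_i.
\end{equation}
Up to scaling the weights, every dataset has this form at every $x$.
The point $x$ is stationary if and only if
\begin{equation}\label{eq:stationary}
\nabla F(x)=\sum_iw_i\nabla F(m_i),
\end{equation}
and in that case
\begin{equation}\label{eq:increment}
L(x+h)-L(x)=B(x+h:x)-\sum_i\frac{w_i}{\lambda_i}B(m_i+\lambda_ih:m_i).
\end{equation}

\begin{lemma}\label{lem:stationary}
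Fix $\alpha$.
If every dataset with common skew $\alpha$ has a unique centroid, then every stationary point of the loss of such a dataset is its centroid.
\end{lemma}

\begin{pf}
Let $x$ be stationary for $L$ and let $\epsilon>0$.
Lemma~\ref{lem:continuation}, applied to the losses $tL+\epsilon J_\alpha(x:\cdot)$, shows that $x$ minimizes $L+\epsilon J_\alpha(x:\cdot)$.
Let $\epsilon\to0$.
\end{pf}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $F$ be Legendre.
Let $x,y,m\in\X$ and $w,\lambda\in(0,1)$ satisfy
$$
y\in\X_\lambda(x),\qquad\nabla F(x)=w\nabla F(y)+(1-w)\nabla F(m).
$$
Assume either that (i) holds, or that (iv) holds and $m\in\X_\lambda(x)$.
Then
\begin{equation}\label{eq:comparison0}
\frac{w}{\lambda}B(y+\lambda h:y)\leq B(x+h:x)\qquad\text{whenever }x+h\in\X.
\end{equation}
\end{lemma}

\begin{pf}
The second case follows from Lemma~\ref{lem:stationary} and Eq.~\ref{eq:increment}.
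In the first case, define $m_t$ for $t\in[0,1]$ by $\nabla F(x)=tw\nabla F(y)+(1-tw)\nabla F(m_t)$.
Its gradient runs along the segment from $\nabla F(x)$ to $\nabla F(m)$, so $(m_t)$ is a path in $\X$ with $m_0=x$.
Choose $\lambda'$ so that this path lies in $\X_{\lambda'}(x)$.
Let $D_t$ be the two-point dataset of Eq.~\ref{eq:data} built from $(y,tw,\lambda)$ and $(m_t,1-tw,\lambda')$.
The point $x$ is stationary for every $D_t$, and $D_0$ reduces to the single point $x$.
By Lemma~\ref{lem:continuation}, $x$ is the centroid of $D_1$, and Eq.~\ref{eq:increment} applies again.
\end{pf}

For nearby points $x$ and $y$, we may take $w$ and $\lambda$ close to $1$.
This yields the following lemma, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:smooth}
A Legendre generator satisfying (i) is $C^2$, with positive definite Hessian.
\end{lemma}

Write $H=\nabla^2F$ and $H(x)[h,k]=\inner{H(x)h}{k}$.
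For a $C^2$ generator, letting $h\to0$ in Eq.~\ref{eq:comparison0} gives
\begin{equation}\label{eq:comparison}
w\lambda\,H(y)\preceq H(x).
\end{equation}

\subsection{Generators on the whole space: Joint convexity}

\begin{pf}[Proof of Theorem~\ref{thm:full}]
Clearly (ii) implies (iv).
Assume (iv), and put $\Psi_h(\eta)=B(x+h:x)$ for $\eta=\nabla F(x)$.
Since $\X_\lambda(x)=\R^d$, Lemma~\ref{lem:stationary} shows that Eq.~\ref{eq:increment} is nonnegative whenever Eq.~\ref{eq:stationary} holds and all $\lambda_i=\lambda$.
Letting $\lambda\to1$, we find that $\Psi_h$ is concave.
Therefore
$$
B^*(\zeta:\eta)=F^*(\zeta)+F(x)-\inner{\zeta}{x}=\sup_h\big(\inner{\zeta-\eta}{h}-\Psi_h(\eta)\big)
$$
is jointly convex.

Conversely, let $B^*$ be jointly convex, and take any dataset.
Put $\pi_i=\nabla F(p_i)$ and $\lambda_i=1-\alpha_i$, and scale the weights so that $\sum_i\omega_i\lambda_i=1$.
By Fenchel's inequality,
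$$
J_{\alpha_i}(p_i:x)=\min_{\zeta_i\in\X^*}\big(\alpha_iB^*(\zeta_i:\pi_i)+\lambda_iB^*(\zeta_i:\eta)\big).
$$
With $\zeta=(\zeta_i)$ and $\bar\zeta=\sum_i\omega_i\lambda_i\zeta_i$, it follows that $L(x)=\min_\zeta\big(\Phi(\zeta)+B^*(\bar\zeta:\eta)\big)$, where
$$
\Phi(\zeta)=\sum_i\omega_i\alpha_iB^*(\zeta_i:\pi_i)+\sum_i\omega_i\lambda_iB^*(\zeta_i:\bar\zeta).
$$
In particular $\inf L=\inf\Phi$.
The second sum is convex and nonnegative, so $\Phi$ is strictly convex and has bounded sublevel sets.

Let $\zeta^0$ be a limit point of a minimizing sequence of $\Phi$, and follow a segment from $\zeta^0$ to a point of the domain.
By convexity, $\Phi$ tends to $\inf\Phi$ at the end $\zeta^0$, so its derivative along the segment is nonnegative.
If $\zeta_i^0\in\partial\X^*$ for some $i$, the derivative of $B^*(\zeta_i:\pi_i)$ tends to $-\infty$ at that end~\cite[Lemma 26.2]{Rock}, while those of the other convex terms stay bounded above.
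This is impossible, so $\zeta^0$ lies in the domain and is the unique minimizer of $\Phi$.

Along a minimizing sequence of $L$, the optimal tuples $\zeta$ thus tend to $\zeta^0$, and $B(x:\nabla F^*(\bar\zeta))=B^*(\bar\zeta:\eta)\to0$.
By strict convexity, $x\to\nabla F^*(\bar\zeta^0)$.
This proves (ii).
\end{pf}

\begin{remark}
Jointly convex Bregman divergences are studied in~\cite{BB}.
They include the classical and quantum relative entropies.
So $\sum_je^{x_j}$, $\log(1+\sum_je^{x_j})$ and $\mathrm{tr}\,e^X$ have unique centroids.
In particular, Theorem~\ref{thm:main} fails without compact balls.
\end{remark}

\section{Compact balls: From two points to Jordan algebras\label{sec:classification}}

Until Section~\ref{sec:converse}, we assume that $F$ has compact balls and satisfies (i), or is self-concordant and satisfies (iv).
In both cases $F$ is $C^2$ with $H\succ0$.
We prove by induction on $d$ that $F$ is canonical, the case $d=0$ being empty.

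\subsection{Slacks and two Hessian bounds}

For $n,a\in\R^d$, define the primal and dual {\em slacks}
$$
\ell_n(x)=\sup_{y\in\X}\inner{n}{x-y},\qquad
\ell^*_a(x)=\sup_{\eta\in\X^*}\inner{\eta-\nabla F(x)}{a}.
$$
Whether a slack is finite does not depend on $x$.
A finite $\ell_n(x)$ equals $\inner{n}{x}$ plus a constant, and a finite $\ell_a^*(x)$ equals a constant minus $\inner{\nabla F(x)}{a}$.
The sets
$$
P_x=\{n:\ell_n(x)\leq1\},\qquad P_x^*=\{a:\ell_a^*(x)\leq1\}
$$
are the polars of $x-\X$ and of $\X^*-\nabla F(x)$.
They are compact, convex and contain $0$.
The bipolar theorem gives
\begin{equation}\label{eq:bipolar}
\begin{array}{rcl}
x-a\in\cl\X&\iff&\inner{n}{a}\leq\ell_n(x)\ \text{ for all }n,\\
\nabla F(x)+n\in\cl\X^*&\iff&\inner{n}{a}\leq\ell^*_a(x)\ \text{ for all }a.
\end{array}
\end{equation}
If $\ell_a^*$ is finite, then $F$ grows at most linearly in the direction $a$, so $\X+a\subseteq\X$ by Lemma~\ref{lem:balls}.
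Consequently $\inner{n}{a}\geq0$ whenever both slacks are finite.

Call $n$ {\em extreme} if it is a positive multiple of a nonzero extreme point of $P_x$.
The map $n\mapsto1+\inner{n}{\cdot-x}$ identifies $P_x$ with a base of the cone of nonnegative affine functions on $\X$.
So $n\neq0$ is extreme exactly when $\ell_n$ is finite and spans an extreme ray of this cone, a property that does not depend on $x$.
Extreme vectors $a$ are defined from $P_x^*$ in the same way.

\begin{lemma}\label{lem:AB}
For every $x\in\X$:
\begin{enumerate}
\item[(A)] if $n$ is extreme and $\nabla F(x)+n\in\cl\X^*$, then $H(x)^{-1}[n,n]\leq\ell_n(x)$;
\item[(B)] if $a$ is extreme and $x-a\in\cl\X$, then $H(x)[a,a]\leq\ell_a^*(x)$.
\end{enumerate}
\end{lemma}

Both bounds come from Eq.~\ref{eq:comparison}, by sending one of the two points to the boundary of $\X$ or of $\X^*$; see Appendix~\ref{app:AB}.
Replacing $F$ by $F^*(-\,\cdot)$ exchanges $a$ with $n$, the two slacks, and (A) with (B).
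We refer to this symmetry as {\em duality}.

Put $\gamma(x)=\max\{\inner{n}{a}:n\in P_x,\ a\in P_x^*\}$.
Either $\gamma$ vanishes everywhere or it is positive everywhere.

Suppose that $\gamma=0$.
By Eq.~\ref{eq:bipolar}, (A) then applies to all positive multiples of an extreme $n$, which is absurd because its left side is quadratic and its right side is linear.
So $P_x=\{0\}$ and $\X=\R^d$.
By duality, $\X^*=\R^d$.
Eq.~\ref{eq:comparison} now holds for all $x,y$ and all $w,\lambda\in(0,1)$.
Hence $H$ is constant and $F$ is quadratic.

From now on, $\gamma>0$.
With $c(x)=1/\gamma(x)$, all finite slacks satisfy
\begin{equation}\label{eq:product}
\ell_n(x)\,\ell_a^*(x)\geq c(x)\inner{n}{a}.
\end{equation}

\subsection{Tight pairs}

Call $(a,n)$ {\em tight at $x$} if $\ell_n(x)=\ell_a^*(x)=\inner{n}{a}=c(x)$.
The tight pairs are the maximizers in the definition of $\gamma(x)$, multiplied by $c(x)$.
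They form a nonempty compact set.

\begin{lemma}\label{lem:tight}
If $(a,n)$ is tight at $x$, then $a$ and $n$ are extreme, $x-a\in\partial\X$, $\nabla F(x)+n\in\partial\X^*$, and $n=H(x)a$.
Moreover, the function $c$ is constant.
\end{lemma}

\begin{pf}
Eqs.~\ref{eq:bipolar} and~\ref{eq:product} give $x-a\in\cl\X$.
This is a boundary point, since $\ell_n$ vanishes there.
Dually, $\nabla F(x)+n\in\partial\X^*$.
If $a$ and $n$ are extreme, Lemma~\ref{lem:AB} gives, at $x$,
$$
H^{-1}[n-Ha,n-Ha]=H^{-1}[n,n]-2\inner{n}{a}+H[a,a]\leq c-2c+c=0,
$$
so $n=Ha$.
In general, write $a$ and $n$ as convex combinations, with positive coefficients, of extreme points $a_i$ of $cP_x^*$ and $n_j$ of $cP_x$.
By maximality, every $(a_i,n_j)$ is tight, so $n_j=Ha_i$ for all $i$ and $j$.
Thus all $a_i$ equal $a$, and all $n_j$ equal $n$.

For nonzero $n$ and $a$ with finite slacks, $\log\ell_n$ and $\log\ell_a^*$ are locally Lipschitz, uniformly in $n$ and $a$, because $P_x$ and $P_x^*$ are locally bounded.
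Hence $c$ is locally Lipschitz.
If $(a,n)$ is tight at $x$, the function $\ell_n\ell_a^*/\inner{n}{a}$ lies above $c$ and touches it at $x$.
Its gradient at $x$ is $n-H(x)a=0$.
So $\nabla c=0$ wherever it exists, and $c$ is constant by Rademacher's theorem.
\end{pf}

The next lemma spreads tightness from one point to the whole domain.

\begin{lemma}\label{lem:spread}
Let $(a,n)$ be tight at $x$, and let $y\in\X$.
Then some positive multiple of $a$ belongs to a tight pair at $y$, and so does some positive multiple of $n$.
\end{lemma}

\begin{pf}
Consider any $b'\in\partial\X$ such that $b'+sa\in\X$ for $s>0$.
The function
$$
\psi_{b'}(s)=s\,\ell_a^*(b'+sa)
$$
is nondecreasing: its derivative is $\ell_a^*-sH[a,a]$, which is nonnegative by (B) applied to $sa$.

Put $b=x-a$ and $\beta=\nabla F(x)+n$.
We first show that
\begin{equation}\label{eq:line}
\nabla F(b+sa)=\beta-n/s\qquad\text{for all }s>0.
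\end{equation}
Since $\ell_n(b+sa)=sc$, Eq.~\ref{eq:product} gives $\psi_b\geq c$.
As $\psi_b(1)=c$, we get $\psi_b=c$ on $(0,1]$.
For these $s$, the pair $(sa,n/s)$ is tight at $b+sa$, so $H(b+sa)a=n/s^2$.
Integrating from $s=1$ proves Eq.~\ref{eq:line} for $s\leq1$.
The dual argument, which uses (A), gives $\nabla F^*(\beta-\sigma n)=b+a/\sigma$ for $\sigma\in(0,1]$.
This is Eq.~\ref{eq:line} for $s\geq1$.

Since $\inner{n}{a}>0$, the ray from $y$ in the direction $-a$ leaves $\X$.
Write $y=b'+s_0a$ with $b'\in\partial\X$ and $s_0>0$.
We have $\sup_{\eta\in\X^*}\inner{\eta}{a}=\inner{\beta}{a}$, hence
$$
\frac{d}{ds}F(b'+sa)=\inner{\beta}{a}-\frac{\psi_{b'}(s)}{s}.
$$
On the other hand, convexity and Eq.~\ref{eq:line} give, as $s\to\infty$,
$$
F(b'+sa)\geq F(b+sa)+\inner{\beta-n/s}{b'-b}=s\inner{\beta}{a}-c\log s+O(1).
$$
Because $\psi_{b'}$ is nondecreasing, this forces $\psi_{b'}\leq c$.
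In particular $\ell^*_{s_0a}(y)\leq c$.

Let $n'$ be an inward normal to $\X$ at $b'$, scaled so that $\ell_{n'}(y)=c$.
Then $\inner{n'}{s_0a}=c$, and Eq.~\ref{eq:product} shows that $(s_0a,n')$ is tight at $y$.
The statement about $n$ is dual.
\end{pf}

Let $\A$ and $\N$ be the sets of positive multiples of the vectors $a$ and $n$ that occur in tight pairs.
Write $\|a\|_x^2=H(x)[a,a]$.
By Lemmas~\ref{lem:tight} and~\ref{lem:spread}, for {\em every} $x\in\X$ and every $a\in\A$,
\begin{equation}\label{eq:AN}
H(x)\A=\N,\qquad \ell_{H(x)a}(x)=\ell_a^*(x)=\sqrt c\,\|a\|_x.
\end{equation}
The sets $\A\cup\{0\}$ and $\N\cup\{0\}$ are closed, since the tight pairs at one point form a compact set.

\subsection{Splitting off a symmetric cone}

Let $E$ be the span of $\A$, and let $E'=\N^\perp$.
By Eq.~\ref{eq:AN}, $E'$ is the $H(x)$-orthogonal complement of $E$ for every $x$.
In coordinates adapted to $E\oplus E'$, the mixed second derivatives of $F$ vanish.
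As $\X$ is convex, $F(x_1,x_2)=F_1(x_1)+F_2(x_2)$, where $F_j$ is $C^2$ on the projection $\X_j$ of $\X$.
Since $F\to\infty$ at $\partial\X$, no boundary point of $\X$ lies in $\X_1\times\X_2$.
Hence $\X=\X_1\times\X_2$.

The losses split accordingly, so $F_2$ inherits our assumptions and is canonical by induction.
It remains to identify $F_1$.
The slacks in Eq.~\ref{eq:AN} involve only the first factor, so we may assume that $\A$ spans the space.

\begin{lemma}\label{lem:cone}
If $\A$ spans the space, then a translate of $\X$ is a symmetric cone, on which $F$ equals $-c\log\det$ plus an affine function.
\end{lemma}

\begin{pf}
{\em Isometries.}
Let $\Gamma$ be the closed group of invertible linear maps $T$ with $T\A=\A$.
By Eq.~\ref{eq:AN}, it contains $g=H(x)^{-1}H(y)$, which is positive and self-adjoint for $H(x)$.
If $y$ is close to $x$, the closed subgroup theorem puts $\log g$ in the Lie algebra of $\Gamma$, so $g^{-1/2}\in\Gamma$.
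Composing such maps along a path, we obtain for all $x,y\in\X$ a map $T\in\Gamma$ with
\begin{equation}\label{eq:isometry}
\|Tu\|_y=\|u\|_x\qquad\text{for all }u.
\end{equation}

{\em The vertex.}
Put
$$
\delta(x)=\min_{u\in\R^d}\ \sup_{n\in\N}\left|1-\frac{\inner{n}{u}}{\ell_n(x)}\right|
=\min_{u\in\R^d}\ \sup_{a\in\A}\left|1-\frac{H(x)[u,a]}{\sqrt c\,\|a\|_x}\right|.
$$
The minimum is attained, being a distance to a finite-dimensional space of functions.
The second expression and Eq.~\ref{eq:isometry} show that $\delta$ is constant.

Let $z$ be the sum of a basis chosen from $\A$.
Then $\inner{n}{z}>0$ for all $n\in\N$, and $x_0+tz\in\X$ for $x_0\in\X$ and $t>0$.
Taking $u=tz$ and using compactness,
$$
\delta(x_0+tz)\leq\sup_{n\in\N}\frac{\ell_n(x_0)}{\ell_n(x_0)+t\inner{n}{z}}\longrightarrow0\qquad(t\to\infty).
$$
So $\delta=0$, and some $u$ satisfies $\ell_n(x_0)=\inner{n}{u}$ for all $n\in\N$.
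Move the origin to $x_0-u$.
Then $\ell_n(x)=\inner{n}{x}$ for $n\in\N$, and Eq.~\ref{eq:AN} reads
\begin{equation}\label{eq:unit}
H(x)[x,a]=\ell_a^*(x)=\sqrt c\,\|a\|_x\qquad(a\in\A).
\end{equation}
The first equality shows that $\nabla F(x)+H(x)x$ is constant.
Subtract a linear function from $F$ to make this constant zero.
Now $\ell_a^*(x)=-\inner{\nabla F(x)}{a}$ for $a\in\A$, and $t\nabla F(tx)$ does not depend on $t$.
Hence $F(tx)$ cannot blow up at any $t\in(0,\infty)$, and $\X$ is a cone.

{\em Homogeneity.}
For $T$ as in Eq.~\ref{eq:isometry} and $a\in\A$, Eq.~\ref{eq:unit} gives
$$
H(y)[Tx,Ta]=H(x)[x,a]=\sqrt c\,\|Ta\|_y=H(y)[y,Ta].
$$
Therefore $Tx=y$.
Let $C$ be the convex hull of $\A\cup\{0\}$.
By Eq.~\ref{eq:unit} it has a compact base, so it is a closed pointed cone.
The set $\X$ meets $\intr C$, at $x_0+tz$ for large $t$.
It lies in one orbit of $\Gamma$, so $\X\subseteq\intr C$.
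Conversely, $\X$ is a cone with $\X+C\subseteq\X$, so it contains $\intr C$.
Thus $\X=\intr C$, and $\Gamma$ acts transitively on it.

{\em Self-duality.}
The cone $H(x)C$ is generated by $\N$.
It does not depend on $x$, and it lies in the dual cone $C'=\{s:\inner{s}{\cdot}\geq0\text{ on }C\}$.
Let $s\in\intr C'$.
For large $t$, we have $s+\nabla F(tx_0)\in\intr C'$.
The tangent plane at $tx_0$ then shows that $F+\inner{s}{\cdot}$ tends to $+\infty$ at infinity, so it has a minimizer $y\in\X$.
Hence $s=-\nabla F(y)=H(y)y\in H(y)C$.
So $H(x)C=C'$, and $\X$ is self-dual for the inner product $H(x)$.
It is a symmetric cone.

{\em The generator.}
In the associated Jordan algebra, the extreme rays of $C$ are spanned by the primitive idempotents, and automorphisms of $C$ multiply $\det$ by a constant~\cite[Chapters III--IV]{FK}.
Let $a$ span an extreme ray of $C$; then $a\in\A$.
Moving $x$ to the unit by an automorphism shows that $s\mapsto\det(x-sa)$ is affine.
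It vanishes at the unique $s$ with $x-sa\in\partial\X$, so the derivative of $\log\det$ at $x$ in the direction $a$ is $1/s$.
By Lemma~\ref{lem:tight}, $sa$ is the multiple of $a$ that is tight at $x$.
Hence $-\inner{\nabla F(x)}{a}=c/s$.
Such vectors $a$ span the space, so $F+c\log\det$ is constant.
\end{pf}

This completes the induction.

\subsection{Canonical generators have unique centroids\label{sec:converse}}

Since (ii) implies (i) and (iv), it remains to prove that (iii) implies (ii).
This extends the matrix results of~\cite{CM,Sra}.
The loss splits over the blocks of Eq.~\ref{eq:canonical}, and the quadratic block is strictly convex.
So let $F=-\log\det$ on a symmetric cone $\Omega$.

The divergence is invariant under the automorphisms of $\Omega$, so we may move a given stationary point to the unit $e$.
Write the dataset as in Eq.~\ref{eq:data}, and let $z_i=m_i^{-1}$.
For the trace inner product, $\nabla F(m_i)=-z_i$ and $H(m_i)=Q(z_i)$, where $Q$ is the quadratic representation.
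Eq.~\ref{eq:stationary} says that $\sum_iw_iz_i=e$.
Since $m_i\in\lambda_ie+\Omega$, the eigenvalues $\mu_j$ of $z_i$ lie in $(0,1/\lambda_i)$.

Let $M(z)$ denote Jordan multiplication by $z$.
On the Peirce spaces of $z_i$, the operators $Q(z_i)$ and $M(z_i)$ act as the scalars $\mu_j\mu_k$ and $(\mu_j+\mu_k)/2$, respectively~\cite[Chapter IV]{FK}.
Thus $\lambda_iQ(z_i)\prec M(z_i)$, and
$$
\nabla^2L(e)=I-\sum_iw_i\lambda_iQ(z_i)\succ I-M(e)=0.
$$
Every stationary point is therefore a nondegenerate local minimum.
As $L$ has compact sublevel sets, each trajectory of its gradient flow converges to one of them.
The basins are open and disjoint, and $\Omega$ is connected, so there is only one stationary point.
Theorem~\ref{thm:main} is proved.

\begin{remark}
One value of $\alpha$ does not suffice in (iv).
If $\X=\R^d$ and $I\preceq H\preceq KI$ with $(1-\alpha)K<1$, every loss with common skew $\alpha$ is strongly convex.
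\end{remark}

\section{Robustness, exponential families and total Jensen centroids\label{sec:robust}}

\subsection{Unique and robust centroids}

As in~\cite{NN}, add an outlier $y$ of small weight to a single inlier $x$.
To first order, the displacement of the centroid is governed by the gradient of the outlier's term at $x$.
For $J_\alpha$ and a $C^2$ generator with $H\succ0$, the influence function is $\frac1\alpha H(x)^{-1}\big(\nabla F(\alpha y+(1-\alpha)x)-\nabla F(x)\big)$.
We therefore call a divergence $D$ {\em robust} if $\sup_{y\neq x}\|\nabla_xD(y:x)\|<\infty$ for every $x$.

\begin{corollary}\label{cor:robust}
A generator with compact balls has unique centroids for all datasets, and robust skew Jensen divergences, if and only if it is canonical with $d_0=0$.
\end{corollary}

\begin{pf}
The influence of a quadratic block is unbounded.
For a cone block, move $x$ to the unit.
The eigenvalues of $(\alpha y+(1-\alpha)e)^{-1}$ then lie in $(0,\frac{1}{1-\alpha})$.
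\end{pf}

Invariance under rotations of diffusion tensors was a design goal in~\cite{NN}.
Under the hypotheses of Corollary~\ref{cor:robust}, invariance is a consequence: the divergence is preserved by the automorphisms of each cone $\Omega_j$.
For positive definite matrices, these include all congruences $X\mapsto A^\top XA$.

\subsection{Bhattacharyya centroids}

Let $F$ be the log-normalizer of the natural exponential family generated by a log-concave probability density on $\R^d$.
Its domain is open, because log-concave densities have exponential tails, and $F\to\infty$ at the boundary by Fatou's lemma.
A centered real log-concave variable $Z$ satisfies $|\mathbb{E}Z^3|\leq2(\mathbb{E}Z^2)^{3/2}$~\cite{BE}, so $F$ is self-concordant.
Theorem~\ref{thm:main} gives:

\begin{corollary}
In a log-concave natural exponential family, the Bhattacharyya centroids of all finite weighted sets are unique for every common skew if and only if the log-normalizer is canonical, that is, if and only if the family is an affine image of a product of a Gaussian location family and Wishart families on symmetric cones.
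\end{corollary}

\begin{remark}
For Gaussians with free mean and variance, the main application in~\cite{NB}, uniqueness fails even at $\alpha=\frac12$.
The Bhattacharyya distance between $N(\mu_1,v_1)$ and $N(\mu,v)$ is $\frac{(\mu-\mu_1)^2}{4(v+v_1)}+\frac12\log\frac{v+v_1}{2\sqrt{vv_1}}$.
Give the weights $\frac34,\frac18,\frac18$ to $N(0,1)$, $N(30,75)$ and $N(-30,75)$.
On the line $\mu=0$, we have $\partial_\mu L=0$ and
$$
16v\,\partial_vL=\frac{6v}{v+1}+\frac{2v}{v+75}-\frac{900v}{(v+75)^2}-4.
$$
The signs at $v=0^+,5,75,\infty$ are $-,+,-,+$, so there are at least three stationary points.
By Lemma~\ref{lem:stationary}, some weighted set of univariate Gaussians has more than one Bhattacharyya centroid.
\end{remark}

\subsection{Total Jensen centroids}

The total Jensen divergence of~\cite{NN} is
$$
\tJ_\alpha(y:x)=\rho\,J_\alpha(y:x),\qquad\rho=\frac{1}{\sqrt{1+s^2}},\qquad s=\frac{F(y)-F(x)}{\|y-x\|}.
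$$

\begin{theorem}\label{thm:total}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $d=1$, then $\tJ_\alpha$ is robust for every generator.
\item[(b)] For $F(x)=x_1^2+x_2^2+x_2^4$ on $\R^2$, it is not robust.
\item[(c)] For $F(x)=x^2$, some weighting of the points $-2$ and $6$ has more than one total Jensen centroid.
\end{enumerate}
\end{theorem}

\begin{pf}
(a) By reflection, assume $y>x$.
Put $\Delta=s-F'(x)$ and $K=\sqrt{1+F'(x)^2}$, so that $\rho\Delta\leq K$ by the Cauchy--Schwarz inequality.
The number $\Delta$ is the average of the increasing function $F'-F'(x)$ over $[x,y]$.
With $m=\alpha y+(1-\alpha)x$, this gives $|\partial_xJ_\alpha|=(1-\alpha)(F'(m)-F'(x))\leq\Delta$.
By Eq.~\ref{eq:JB}, $J_\alpha\leq\alpha\Delta(y-x)$.
Finally, $\partial_xs=\Delta/(y-x)$, so $|\partial_x\rho|\leq\rho^2\Delta/(y-x)$.
Altogether, $|\partial_x\tJ_\alpha|\leq K+\alpha K^2$.

(b) Take $x=0$ and $y=(t^2,t)$ with $t\to\infty$.
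Then $s\sim2t^2$, $J_\alpha=O(t^4)$, $\partial_{x_2}s=O(1/t)$ and $\partial_{x_2}J_\alpha\sim-4(1-\alpha)\alpha^3t^3$.
Hence $\partial_{x_2}\tJ_\alpha\sim-2(1-\alpha)\alpha^3t$.

(c) Up to a constant factor, the loss is
$$
L_w(x)=w\frac{(x+2)^2}{\sqrt{1+(x-2)^2}}+(1-w)\frac{(x-6)^2}{\sqrt{1+(x+6)^2}}.
$$
It is coercive, uniformly in $w\in[0,1]$.
If its minimizer were always unique, it would move continuously from $6$ to $-2$ and pass through $2$.
But $L_w(6)=64w/\sqrt{17}<16w+16(1-w)/\sqrt{65}=L_w(2)$ for all $w$.
\end{pf}

\section{Conclusion\label{sec:concl}}

Among generators with compact balls, uniqueness of two-point skew Jensen centroids singles out the Mahalanobis and log-determinant geometries, and robustness then removes the former.
On the whole space, uniqueness amounts to joint convexity of the dual Bregman divergence.
The conformal factor of total Jensen divergences always gives robustness on the line, but not in the plane, and it can destroy uniqueness.

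We have not classified the generators that neither have compact balls nor are defined on the whole space, nor those with unique total Jensen centroids.
Two further questions remain.

\begin{open}
Does (iv) imply (iii) for every generator with compact balls?
Beyond compactness and smoothness, self-concordance enters only in the last paragraph of Appendix~\ref{app:AB}.
\end{open}

\begin{open}
Which generators with compact balls on a bounded domain have unique centroids for the single common skew $\frac12$?
\end{open}

\appendices

\section{Proofs: Compact balls, continuity and smoothness\label{app:basic}}

\begin{pf}[Proof of Lemma~\ref{lem:balls}]
Let $F$ have compact balls, and fix $p\in\X$.
If $x\to b\in\partial\X$, then $J_\alpha(p:x)\to\infty$, while $\alpha p+(1-\alpha)x$ converges in $\X$.
So $F(x)\to\infty$.
The inequality $\inner{\nabla F(x)}{x-p}\geq F(x)-F(p)$ then shows that $F$ is Legendre.
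If $\eta=\nabla F(x)$ tends to a point of $\partial\X^*$, then $x$ leaves every compact subset of $\X$.
By Eq.~\ref{eq:JB}, $F(p)+F^*(\eta)-\inner{\eta}{p}=B(p:x)\geq J_\alpha(p:x)\to\infty$.
So $F^*(\eta)\to\infty$.

Now let $F$ be self-concordant.
We use three standard facts~\cite[Chapter 2]{NesNem}.
The kernel of $H$ is constant, so $H\succ0$ by strict convexity.
If $\|u\|_p=1$, then $H(p+su)[u,u]\geq(1+\kappa s)^{-2}$ for $s\geq0$ with $p+su\in\X$.
Finally,
\begin{equation}\label{eq:dikin}
\|h\|_x<1/\kappa\ \Longrightarrow\ x+h\in\X.
\end{equation}
By the second fact, $F(p+su)+\kappa^{-2}\log(1+\kappa s)$ is convex in $s$.
Hence
$$
\kappa^2J_\alpha(p:p+su)\geq\log(1+(1-\alpha)\kappa s)-(1-\alpha)\log(1+\kappa s),
$$
and the right side tends to infinity with $s$.
So the balls are bounded.
They are closed because $J_\alpha(p:\cdot)\to\infty$ at $\partial\X$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:continuity}]
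Let $m=\alpha p+(1-\alpha)x$, and let the closed ball of radius $r$ around $p$ lie in $\X$.
For every unit vector $u$, the inequality $B(p+ru:m)\geq0$ reads
$$
r\inner{\nabla F(m)}{u}\leq B(p:m)+F(p+ru)-F(p).
$$
With Eq.~\ref{eq:JB}, it follows that $\nabla_pJ_\alpha=\alpha(\nabla F(p)-\nabla F(m))$ has norm at most $K(1+J_\alpha)$, where $K$ is independent of $x$ and locally bounded in $p$.
Together with Eq.~\ref{eq:skews}, this makes $\log(1+J_\alpha(p:x))$ locally Lipschitz in $(p,\alpha)$, uniformly in $x$.
In particular, any two of the functions $1+J_\alpha(p:\cdot)$ have a bounded ratio.

So if datasets with losses $L_j$ converge to a dataset with loss $L$, then $|L_j-L|\leq\epsilon_j(1+L)$ on $\X$, with $\epsilon_j\to0$.
The minimizers of the $L_j$ thus form a minimizing sequence of $L$, and they converge to its centroid.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:smooth}]
Fix $x_0\in\X$ and $\theta\in(0,1)$.
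For $x,y$ in a small neighborhood $U$ of $x_0$, Lemma~\ref{lem:comparison} applies with $w=\lambda=\theta$ and gives $B(y+\theta h:y)\leq B(x+h:x)$.
Let $q^+(x,h)$ and $q^-(x,h)$ be the upper and lower limits of $2B(x+th:x)/t^2$ as $t\downarrow0$.
Then
\begin{equation}\label{eq:dini}
\theta^2q^\pm(y,h)\leq q^\pm(x,h)\qquad(x,y\in U).
\end{equation}
By Alexandrov's theorem, $U$ contains a point $x$ where $q^+(x,\cdot)=q^-(x,\cdot)$ is a quadratic form.
This form lies between $\theta^2q^+(x_0,\cdot)$ and $\theta^{-2}q^-(x_0,\cdot)$.
Letting $\theta\to1$, we see that $q^+(x_0,\cdot)=q^-(x_0,\cdot)$ is a quadratic form $H(x_0)$.
By Eq.~\ref{eq:dini}, $H$ is continuous and its kernel is locally constant.

On each line, $F$ thus has a continuous second symmetric derivative, so it is $C^2$ on that line by Schwarz's theorem.
The distributional Hessian of $F$ is therefore the continuous function $H$, and $F$ is $C^2$.
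The kernel of $H$ is constant, hence trivial by strict convexity.
\end{pf}

\section{Proof: The two Hessian bounds\label{app:AB}}

A convex function that blows up at a smooth boundary point is, at some arbitrarily small scales, almost as curved as a logarithm.
We first make this precise.

\begin{lemma}\label{lem:boundary}
Let $G$ be $C^2$ with $\nabla^2G\succ0$ on an open convex set $\mathcal{Y}$, and let $G\to\infty$ at $\partial\mathcal{Y}$.
Let $y\in\mathcal{Y}$, and let $b\in\partial\mathcal{Y}$ have a unique supporting hyperplane.
Put $v=y-b$, and let $n$ be the inward normal at $b$ with $\inner{n}{v}=1$.
Put $y_t=b+tv$ and $f(t)=-\inner{\nabla G(y_t)}{v}$.
Then, as $t\downarrow0$, $f(t)$ increases strictly to $+\infty$, and $-\nabla G(y_t)/f(t)\to n$.

Moreover, for every vector $k$ and every $\theta\in(0,1)$, there are $M>1$ and arbitrarily small $t>0$ such that
\begin{equation}\label{eq:good}
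(t-t')\,\nabla^2G(y_t)[k,k]\geq\theta\inner{n}{k}^2f(t),
\end{equation}
where $t'\in(0,t)$ is defined by $f(t')=Mf(t)$.
\end{lemma}

\begin{pf}
Write $H_t=\nabla^2G(y_t)$.
We have $f'=-H_t[v,v]<0$, and $\int_t^1f=G(y_t)-G(y)\to\infty$.
So $f\to\infty$.
By monotonicity of $\nabla G$, every limit $u$ of $-\nabla G(y_t)/\|\nabla G(y_t)\|$ satisfies $\inner{u}{z-b}\geq0$ for all $z\in\mathcal{Y}$.
Thus $u=n/\|n\|$, and $-\nabla G(y_t)/f(t)\to n$.

For Eq.~\ref{eq:good}, we may assume $\inner{n}{k}=1$.
Fix $\nu\in(1,1/\theta)$ and an integer $N\geq2$ with $r=\frac{N}{N-1}e^{-\nu}<e^{-1}$.
Let $M=e^N$, and suppose that Eq.~\ref{eq:good} fails for all small $t$.
For large $i$, define $t_i$ by $f(t_i)=e^i$, and let $I_i=[t_{i+1},t_i]$.
For $t\in I_i$ we have $t'\leq t_{i+N}$, so
$$
\int_{I_i}\frac{H_t[k,k]}{f}\,dt\leq\theta\log\frac{t_i-t_{i+N}}{t_{i+1}-t_{i+N}},\qquad
\int_{I_i}\frac{H_t[v,v]}{f}\,dt=1.
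$$
The function $\phi(t)=-\inner{\nabla G(y_t)}{k}/f(t)$ tends to $1$, and $H_t[k,v]=-(\phi f)'$.
Hence
$$
\int_{I_i}\frac{H_t[k,v]}{f}\,dt=\phi(t_{i+1})-\phi(t_i)+\int_{I_i}\phi\,\frac{-f'}{f}\,dt\longrightarrow1.
$$
The Cauchy--Schwarz inequality now gives $t_{i+1}-t_{i+N}\leq e^{-\nu}(t_i-t_{i+N})$ for large $i$.
Let $S_j=t_j+\cdots+t_{j+N-1}$.
Summing over $i\geq j$ yields $t_{j+1}+\cdots+t_{j+N-1}\leq e^{-\nu}S_j$.
Since $(t_i)$ decreases, $S_{j+1}\leq rS_j$.
Therefore $\int_0^{t_j}f\leq\sum_{i\geq j}e^{i+1}t_i<\infty$, a contradiction.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:AB}]
(A) After scaling, the claim is as follows: if $n\neq0$ is an extreme point of $P_x$, $\tau>0$ and $\nabla F(x)+\tau n\in\cl\X^*$, then $H(x)[k,k]\geq\tau\inner{n}{k}^2$ for all $k$.
By decreasing $\tau$ slightly, we may assume that $\nabla F(x)+\tau n\in\X^*$.
Exposed points are dense among extreme points (Straszewicz's theorem~\cite[Theorem 18.6]{Rock}), so we may also assume that $n$ is exposed.

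Choose $v$ with $\inner{n}{v}=1>\inner{n'}{v}$ for all other $n'\in P_x$.
By Eq.~\ref{eq:bipolar}, $b=x-v$ is a boundary point of $\X$, and $n$ is its only inward normal up to scale.
Apply Lemma~\ref{lem:boundary} to $G=F$ and $y=x$, and put $w=\tau/f(t)$ and $\lambda=\theta t$.
As $\lambda<t$, we have $y_t\in\X_\lambda(x)$.
Moreover,
$$
\frac{\nabla F(x)-w\nabla F(y_t)}{1-w}\longrightarrow\nabla F(x)+\tau n\in\X^*.
$$
For small $t$, the left side is thus $\nabla F(m_t)$, where $m_t$ converges in $\X$.
In particular $m_t\in\X_\lambda(x)$ for small $t$.
At the scales of Eq.~\ref{eq:good}, Eq.~\ref{eq:comparison} gives
$$
H(x)[k,k]\geq\theta\tau\,\frac{tH(y_t)[k,k]}{f(t)}\geq\theta^2\tau\inner{n}{k}^2.
$$
Let $\theta\to1$.

(B) In the same way, it suffices to prove $H(x)^{-1}[k,k]\geq\tau\inner{k}{a}^2$ when $a\neq0$ is an exposed point of $P_x^*$ and $x-\tau a\in\X$.
There is a point $\beta\in\partial\X^*$ whose only inward normal is $-a$, up to scale, and which satisfies $\inner{v}{-a}=1$ for $v=\nabla F(x)-\beta$.
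Apply Lemma~\ref{lem:boundary} to $G=F^*$ along $\beta+tv$.
With $x_t=\nabla F^*(\beta+tv)$, we get $f(t)=-\inner{v}{x_t}$ and $x_t/f(t)\to a$.

Put $\lambda=\tau/f(t)$ and $w=(t-t')/(1-t')\geq t-t'$.
Then $(x-\lambda x_t)/(1-\lambda)\to x-\tau a\in\X$, so $x\in\X_\lambda(x_t)$ for small $t$.
Also,
$$
\nabla F(x_t)=w\nabla F(x)+(1-w)\nabla F(x_{t'}).
$$
Under (i), Eq.~\ref{eq:comparison} gives $w\lambda H(x)\preceq H(x_t)$.
Inverting, at the scales of Eq.~\ref{eq:good},
$$
H(x)^{-1}[k,k]\geq\tau\,\frac{(t-t')H(x_t)^{-1}[k,k]}{f(t)}\geq\theta\tau\inner{k}{a}^2,
$$
and we let $\theta\to1$.

Under (iv), the same argument applies once we know that $x_{t'}\in\X_\lambda(x_t)$ for small $t$.
With $h=x_t-x_{t'}$ and $\sigma=\lambda/(1-\lambda)$, this means $x_{t'}-\sigma h\in\X$.
If it fails, Eq.~\ref{eq:dikin} gives $H(x_{t'}+sh)[h,h]\geq\kappa^{-2}(s+\sigma)^{-2}$ for $s\in[0,1]$.
Integrating over $s$,
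$$
\frac{(1-\lambda)^2}{\kappa^2\lambda}\leq\inner{\nabla F(x_t)-\nabla F(x_{t'})}{h}=(t-t')\big(f(t')-f(t)\big)\leq\frac{M\tau t}{\lambda}.
$$
This is false for small $t$.
\end{pf}

\end{document}
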